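\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\x}{\mathbf x}
\newcommand{\Y}{\mathbf Y}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}
\newcommand{\g}{\mathbf g}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\ba}{\mathbf a}
\newcommand{\cI}{\mathcal I}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\ceff}{c_{\mathrm{eff}}}
\DeclareMathOperator*{\ave}{ave}

\title{Inference with Deep Survival Learners:\\ A Leave-One-Out Proof}
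\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The benefit of a treatment on survival can depend on both the patient
and the time since treatment. Ghosal, Meng, Sun, and Li estimate this
conditional average treatment effect (CATE) with a subsampled ensemble
of spline-valued neural networks. They prove asymptotic normality and
consistency of the infinitesimal jackknife for pointwise effects,
covariate contrasts, and temporal contrasts over possibly shrinking
intervals. We give a simpler proof of these results, under a subset of
their hypotheses and over their full range of tuning parameters. The
Hoeffding decomposition and its binomial coefficient calculations are
replaced by one leave-one-out inequality, which follows from Jensen's
inequality and the pigeonhole principle. This inequality yields both
the normal limit and variance consistency, for all three targets at
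once. We also give a short, separate proof of the accompanying oracle
bounds.
\end{abstract}

\section{Introduction}

A survival benefit may be larger for one patient than for another, and
it may grow or fade during follow-up. Both kinds of variation are
described by contrasts of the conditional average treatment effect
(CATE), and both must be judged against sampling error. Building on the
deep survival learner of \citet{Sun2026}, \citet{GMSL}, henceforth
GMSL, model the CATE by a spline in time whose coefficients are neural
networks in the covariates, and average such fits over random
subsamples. Their main result, which they state in three parts
(Theorems~5.11--5.13), is that the pointwise and contrast estimators are
asymptotically normal and that an adjusted infinitesimal jackknife (IJ)
estimates their variances consistently. The number of fits need only be
proportional to the sample size, and the two times in a temporal
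contrast may approach each other at any rate.

Inference for subsampled ensembles has developed from the theory of
$U$-statistics \citep{Hoeffding1948,Mentch2016}. Consistency of the IJ
was established for random forests by \citet{Wager2018} and for
generalized $U$-statistics by \citet{Peng2021}, while
\citet{Juergens2025} treats the delete-$d$ jackknife. Closest to GMSL,
\citet{Meng2025} and \citet{Ghosal2026} study neural-network ensembles
with the same finite-ensemble adjustment. Like the analysis of the
jackknife by \citet{Efron1981}, these variance results are built on the
Hoeffding decomposition. \citet{Li2026} obtains IJ consistency for
asymptotically linear base learners when the ensemble grows faster than
the sample, a setting that does not cover that of GMSL.

Two features make the existing proof long. First, a fit on $r$
observations is expanded into $r$ orthogonal components. Their
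coefficients are then tracked three times: in the complete ensemble, in
the random inclusion counts, and in the IJ. Second, the empirical
centering of the fits, the estimated derivatives of the link, and the
two kinds of contrast each receive their own perturbation argument.

We remove the linear part of the fit and never decompose what is left.
The complete ensemble of this remainder changes when the $N$th
observation is added; call the mean squared change $d_N$. The numbers
$d_N$ have a bounded sum, so one of them with $r<N\le2r$ is $O(1/r)$.
Splitting the sample into disjoint blocks shows that $N^3d_N$ can at
most double from then on. Hence $d_N=O(r^2/N^3)$. For a sample of size
$n$, the tail sum of this bound controls the error in the normal
approximation, and $n$ times its value at $N=n$ controls the error in
the jackknife.

Our contributions are threefold. First, we prove this leave-one-out
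inequality by the elementary argument just described. Second, we deduce
one limit theorem that covers all three targets. In its proof, the
centering of the fits and the estimated link derivatives enter as a
single bounded coefficient vector. Third, we shorten the deterministic
and empirical-process steps. The slope of the bias is controlled by
comparison with a tangent line, so no derivative approximation theory
or enlarged network is needed. The oracle inequality, which plays no
part in our proof of inference, follows from one exponential moment
without a ghost sample.

Several ingredients are borrowed. Averaging over disjoint blocks is due
to \citet{Hoeffding1963}. The summability of $d_N$ reflects the reverse
martingale property of $U$-statistics \citep{Berk1966}, which
\citet{Sen1977} applied to the jackknife. The identity between inclusion
covariances and leave-one-out differences is used by \citet{Soloff2024}
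to prove stability of bagging. The leave-one-out bounds themselves also
follow from Hoeffding's variance formula; it is the proof that we have
not seen elsewhere. From GMSL we retain the level and
difference-quotient coordinates, the correlation bound, the use of
Greville points and Markov's polynomial inequality, the variance
calculation over pairs of fits, and the grid count for the contrast
risk. The exponential-moment method for least squares is classical
\citep[e.g.,][]{Barron1991}.

Sections~\ref{sec:method}--\ref{sec:inference} recall the model and
procedure of GMSL. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:discussion} discusses their scope. All proofs are in
the Appendix.

\medskip
\noindent{\it Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius
norm of a matrix, or the size of a set, and $\|\cdot\|_\infty$ for the
supremum norm. Let $[N]=\{1,\ldots,N\}$ and $D_A=(D_i)_{i\in A}$, and
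let $\ave$ denote the arithmetic mean over a finite index set. Constants
in $\lesssim$ and $\asymp$ do not depend on the sample size, the spline
dimension, the grid, or the gap between evaluation times. Our $n$ is the
size of the training sample, which GMSL call $n_1$.

\section{Methodological Framework}\label{sec:method}

\subsection{Estimand and Pseudo-Outcomes}

Subject $i$ has covariates $\mathbf X_i\in\mathcal X=[0,1]^d$, treatment
$W_i\in\{0,1\}$, potential event times $T_i^0,T_i^1$, event time
$T_i=T_i^{W_i}$, and censoring time $C_i$. The records
$D_i=(T_i\wedge C_i,\mathbb I(T_i\le C_i),\mathbf X_i,W_i)$ are i.i.d.
On a fixed compact interval $\mathcal T$, the CATE is
\[
\tau_0(\x;t)=\mathbb P(T^1>t\mid\mathbf X=\x)-\mathbb P(T^0>t\mid\mathbf X=\x).
\]
Let $S^w$ and $G^w$ be the survival functions of $T$ and $C$ given
$\mathbf X$ and $W=w$, and let $e^w=\mathbb P(W=w\mid\mathbf X)$. They
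are estimated on a nuisance sample independent of the training records
$D_1,\ldots,D_n$. The pseudo-outcome is
$\widehat\varphi_i=\widehat\varphi_i^1-\widehat\varphi_i^0$, where
\[
\widehat\varphi_i^w(t)=\widehat S^w(\mathbf X_i;t)
+\frac{\mathbb I(W_i=w)}{\widehat e^w(\mathbf X_i)}
\bigg\{\frac{\mathbb I(T_i\wedge C_i>t)}{\widehat G^w(\mathbf X_i;t)}
-\widehat S^w(\mathbf X_i;t)\bigg\}.
\]
Throughout, $\E$ is conditional on the nuisance sample, whose law is
$\mathbb P_{\mathrm{nuis}}$, and $\E_*$ is conditional on both samples.

\subsection{Function Class}

Let $\mathcal G$ be the composite H\"older class of \citet{SH2020}. Its
members are compositions $\g^{(q)}\circ\cdots\circ\g^{(0)}$ of maps
between cubes of fixed dimensions, with endpoints bounded by
$\mathcal K$. Each component of $\g^{(i)}$ depends on at most $d_i^*$
coordinates and has $\gamma_i$-H\"older norm at most $\mathcal K$. Put
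\[
\gamma_i^*=\gamma_i\prod_{l>i}(\gamma_l\wedge1),\qquad
\ceff=\min_i\frac{2\gamma_i^*}{2\gamma_i^*+d_i^*}\in(0,1),\qquad
\phi_N=N^{-\ceff}.
\]
We assume throughout that $\tau_0=\tanh\psi_0$, that
$\psi_0(\cdot;t)\in\mathcal G$ for each $t$, and that, for some
$\beta\in(0,1]$ and $K_t>0$,
\begin{equation}\label{eq:class}
|\psi_0|+|\partial_t\psi_0|\le K_t,\qquad
|\partial_t\psi_0(\x;t)-\partial_t\psi_0(\x;t')|\le K_t|t-t'|^\beta .
\end{equation}

\subsection{Spline and Network Architecture}\label{sec:architecture}

Let $B_{1,m},\ldots,B_{m,m}$ be the clamped B-splines of fixed order
$k_0\ge2$ on $\mathcal T$, with knot intervals of length $\asymp1/m$.
They are continuous and nonnegative, and $k_0$ of them are active on
each knot interval. Their Greville points $t_\ell^*\in\mathcal T$
satisfy \citep[Chapter~IX]{deBoor2001}
\begin{equation}\label{eq:spline}
\sum_\ell B_{\ell,m}(t)=1,\qquad \sum_\ell t_\ell^*B_{\ell,m}(t)=t,\qquad
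|t_\ell^*-t|\lesssim1/m\ \text{ if }B_{\ell,m}(t)>0 .
\end{equation}
Let $\mathcal F$ consist of the ReLU networks
$\mathbf f:\mathcal X\to[-F,F]^m$ with hidden widths $p_1,\ldots,p_L$,
all parameters in $[-1,1]$, and at most $s_\ell$ nonzero parameters in
the subnetwork feeding output $\ell$. Define
\[
\psi_{\mathbf f}(\x;t)=\sum_{\ell=1}^m f_\ell(\x)B_{\ell,m}(t),\qquad
\tau_{\mathbf f}=\tanh\psi_{\mathbf f},
\]
so that $|\psi_{\mathbf f}|\le F$. Let $\psi_\apx$ minimize
$\|\psi_{\mathbf f}-\psi_0\|_\infty$ over $\mathcal F$, and put
$\tau_\apx=\tanh\psi_\apx$.

Like GMSL, we use two results of \citet{SH2020} on scalar networks
($m=1$) with sparsity $s$.
\begin{itemize}
\item[(N1)] There is a constant $C_0$, depending only on $\mathcal G$,
with the following property for large $N$. Suppose that
$C_0\log N\le L\le N\phi_N$, $\min_lp_l\ge C_0N\phi_N$,
$s\ge C_0N\phi_N\log N$, and $F\ge\mathcal K\vee1$. Then every member of
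$\mathcal G$ is within $C_0\phi_N^{1/2}$ of a network in supremum norm
(proof of his Theorem~1, at equation~(26)).
\item[(N2)] For $s\ge2$ and $0<\epsilon\le1$, the logarithm of the
$\epsilon$-covering number of the networks in supremum norm is
$O\{sL\log(s/\epsilon)\}$ (his Lemma~5 and Remark~1).
\end{itemize}
Only (N1) is needed for inference.

\section{Estimation}\label{sec:estimation}

Fix a grid $t_1<\cdots<t_J$ in $\mathcal T$ with $J\ge m$. A fit is an
approximate minimizer over $\mathcal F$ of
\[
\ave_{i}\ave_{j\le J}\{\widehat\varphi_i(t_j)-\tau_{\mathbf f}(\mathbf X_i;t_j)\}^2 ,
\]
where $i$ ranges over the records supplied to it. For the fit
$\widehat\tau=\tau_{\widehat{\mathbf f}}$ on all $n$ records, let
$\mathcal E_{\mathrm{opt}}$ be the expected excess of this loss over its
infimum. Write $\nabla_ju=\{u(t_{j+1})-u(t_j)\}/(t_{j+1}-t_j)$. The
level and temporal contrast risks are
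\[
R_J=\ave_{j\le J}\E\|(\widehat\tau-\tau_0)(\cdot;t_j)\|_{L_2(P_{\mathbf X})}^2,\qquad
R_{\Delta,J}=\ave_{j<J}\E\|\nabla_j(\widehat\tau-\tau_0)\|_{L_2(P_{\mathbf X})}^2 .
\]

\section{Inference for CATE}\label{sec:inference}

Draw $\cI^1,\ldots,\cI^B$ uniformly from the $r$-subsets of $[n]$, and
draw i.i.d.\ training seeds $\xi_1,\ldots,\xi_B$. All draws are
independent of each other and of the data. Let $\widehat\psi^b$ be the
latent fit computed from $(D_{\cI^b},\xi_b)$ by a rule that ignores the
order of the records. Put $I_{b,i}=\mathbb I(i\in\cI^b)$ and
$\mathbf I_b=(I_{b,i})_{i\le n}$, and let a bar denote an average over
$b$. At points $z,z'\in\mathcal X\times\mathcal T$, the adjusted IJ
covariance is
\begin{equation}\label{eq:ij}
\widehat\Gamma(z,z')=\frac{n(n-1)}{(n-r)^2}\ave_{b\ne b'}
\langle\mathbf I_b-\bar{\mathbf I},\mathbf I_{b'}-\bar{\mathbf I}\rangle
\{\widehat\psi^b(z)-\bar\psi(z)\}\{\widehat\psi^{b'}(z')-\bar\psi(z')\}.
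\end{equation}
It estimates $\Gamma=(r^2/n)\zeta_r$. Here, for a fit $\widehat\psi_r$ on
$D_{[r]}$,
\[
\zeta_r(z,z')=\operatorname{Cov}\big(\E[\widehat\psi_r(z)\mid D_1],\,
\E[\widehat\psi_r(z')\mid D_1]\big),
\]
which is also the covariance of two fits that share one record and are
otherwise independent.

There are three targets. For the \emph{pointwise} target, set
\[
\theta=\psi_0(z),\qquad \widehat\theta=\bar\psi(z),\qquad
\sigma^2=\Gamma(z,z),\qquad\widehat\sigma^2=\widehat\Gamma(z,z).
\]
In a \emph{covariate contrast}, $z$ and $z'$ share their time, and we put
$\lambda=1$. In a \emph{temporal contrast}, $z=(\x_*;t)$ and
$z'=(\x_*;t')$, and we put $\lambda=t'-t>0$. For either contrast, set
\begin{equation}\label{eq:contrast}
\begin{gathered}
\theta=\tau_0(z')-\tau_0(z),\qquad
\widehat\theta=\tanh\bar\psi(z')-\tanh\bar\psi(z),\\
\sigma^2=\omega^2\Gamma(z,z)+\omega'^2\Gamma(z',z')-2\omega\omega'\Gamma(z,z'),
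\end{gathered}
\end{equation}
where $\omega=1-\tau_0(z)^2$ and $\omega'=1-\tau_0(z')^2$. The estimator
$\widehat\sigma^2$ substitutes $\widehat\Gamma$ for $\Gamma$ and
$\tanh\bar\psi$ for $\tau_0$. The evaluation points may depend on $n$.

\section{Theoretical Properties}\label{sec:theory}

We treat inference first and risk bounds last. The following three
conditions are those of GMSL: their Assumption~5.3, their
Assumption~5.8 together with the correlation conditions of their
Proposition~5.10, and their Assumption~5.9.

\begin{assumption}[Network Architecture at Sample Size $N$]\label{as:net}
For a fixed $\delta\in[0,\ceff)$,
\[
mN^{1+\delta}\phi_N\lesssim p_l\lesssim mN,\qquad
s_\ell\asymp N^{1+\delta}\phi_N\log N .
\]
The depth $L$ lies between $C_0\log N$ and a fixed power of $\log N$, and
$F\ge\mathcal K\vee1$ is fixed.
\end{assumption}

The constant $C_0$ makes explicit the convention, used in the proofs of
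GMSL, that the architecture constants are large enough. We write
$\varepsilon_N=N^\delta\phi_NL\log^2N$.

\begin{assumption}[Nondegeneracy]\label{as:var}
There are constants $\nu\ge1$ and $c>0$ such that, with
$\mathbb P_{\mathrm{nuis}}$-probability tending to one,
$\zeta_r(z,z)\ge cr^{-\nu}$ at each evaluation point and, for a contrast,
\[
\rho_r:=1-\frac{|\zeta_r(z,z')|}{\{\zeta_r(z,z)\zeta_r(z',z')\}^{1/2}}\ge c\lambda^2 .
\]
\end{assumption}

\begin{assumption}[Bias Domination]\label{as:bias}
There is a constant $C$ such that, with
$\mathbb P_{\mathrm{nuis}}$-probability tending to one, each evaluation
profile $\x_*$ satisfies
\[
\sup_{t\in\mathcal T}|\E\widehat\psi_r(\x_*;t)-\psi_\apx(\x_*;t)|^2
\le C\big(\|\psi_\apx-\psi_0\|_\infty^2+r^{-\nu}\big).
\]
\end{assumption}

\begin{proposition}[Level and Slope Bias]\label{prop:bias}
Suppose Assumption~\ref{as:net} holds at sample size $r$ with $\delta>0$,
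and $m^{-2(1+\beta)}\asymp\varepsilon_r$. On the event in
Assumption~\ref{as:bias},
\[
\|(\E\widehat\psi_r-\psi_0)(\x_*;\cdot)\|_\infty\lesssim m^{-1-\beta},\qquad
\|\partial_t(\E\widehat\psi_r-\psi_0)(\x_*;\cdot)\|_\infty\lesssim m^{-\beta},
\]
where the derivative is taken away from the knots.
\end{proposition}

After this proposition, the networks enter only through their
boundedness. The next lemma takes the place of the Hoeffding
decomposition.

\begin{lemma}[Leave-One-Out Inequality]\label{lem:loo}
Let $D_1,D_2,\ldots$ be i.i.d. Let $\g$ be a symmetric vector-valued
function of $r$ records with $\E[\g(D_{[r]})\mid D_1]=0$ and
$V=\E|\g(D_{[r]})|^2<\infty$. Let $\bR_A$ be the average of $\g(D_\cI)$
over the $r$-subsets $\cI$ of $A$. Then, for $N\ge2r$,
\[
\E|\bR_{[N]}-\bR_{[N-1]}|^2\le\frac{16r^2V}{N^3},\qquad
\E|\bR_{[N]}|^2\le\frac{8r^2V}{N^2}.
\]
\end{lemma}

To apply it, consider any statistic
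$\Y_b=\y(D_{\cI^b},\xi_b)\in\mathbb R^2$ that is symmetric in the
records, a point $\y_0\in\mathbb R^2$, and a twice continuously
differentiable $\Phi:\mathbb R^2\to\mathbb R$. All three may vary with
$n$. Define
\[
\begin{gathered}
\bm\mu=\E\Y_b,\qquad \h(D_1)=\E[\y(D_{[r]},\xi_1)\mid D_1]-\bm\mu,\\
\w=\nabla\Phi(\y_0),\qquad\widehat\w=\nabla\Phi(\bar\Y),\qquad
\zeta=\E\{\w^\top\h(D_1)\}^2,\qquad \sigma_\Phi^2=r^2\zeta/n .
\end{gathered}
\]
Let $\widehat\sigma_\Phi^2$ be \eqref{eq:ij} with $\widehat\w^\top\Y_b$ in
place of both $\widehat\psi^b(z)$ and $\widehat\psi^b(z')$.

\begin{proposition}[Smooth Functions of a Bounded Ensemble]\label{prop:ens}
Suppose that $\Y_b$ and $\y_0$ lie in a fixed ball, on which the first
and second derivatives of $\Phi$ are bounded uniformly in $n$. If
\[
\sqrt n\le r=o(n),\qquad B\gtrsim n,\qquad n\zeta\to\infty,\qquad
|\bm\mu-\y_0|=o(\sigma_\Phi),
\]
then $\{\Phi(\bar\Y)-\Phi(\y_0)\}/\sigma_\Phi\xrightarrow{d}\mathcal N(0,1)$
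and $\widehat\sigma_\Phi^2/\sigma_\Phi^2\xrightarrow{\mathbb P}1$.
\end{proposition}

The two propositions combine to give the main theorem.

\begin{theorem}[Asymptotic Normality and IJ Consistency]\label{thm:main}
Put $\kappa=\ceff-\delta$ for the pointwise target or a covariate
contrast, and $\kappa=\beta(\ceff-\delta)/(1+\beta)$ for a temporal
contrast. Suppose Assumptions~\ref{as:net}--\ref{as:bias} hold at
subsample size $r=\lfloor n^\alpha\rfloor$, with $\delta>0$,
$m^{-2(1+\beta)}\asymp\varepsilon_r$, $B\gtrsim n$, and
\begin{equation}\label{eq:tuning}
1<\nu<1+\frac\kappa2,\qquad \frac1{2-\nu+\kappa}<\alpha<\frac1\nu .
\end{equation}
For a temporal contrast, suppose also that the fits are constrained by
$\|\partial_t\widehat\psi^b\|_\infty\le F_\Delta$ for a fixed
$F_\Delta>K_t$. Then, for each of the three targets and under the joint
law of the data and the ensemble,
\[
\frac{\widehat\theta-\theta}{\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad
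\frac{\widehat\sigma^2}{\sigma^2}\xrightarrow{\mathbb P}1 .
\]
The gap $t'-t$ may be fixed or may tend to zero at any rate.
\end{theorem}

Theorem~\ref{thm:main} contains Theorems~5.11, 5.12, and~5.13 of GMSL.
The two values of $\kappa$ give exactly their two tuning ranges, and the
slope constraint is theirs. By Slutsky's theorem the Wald intervals are
asymptotically valid, and applying $\tanh$ to the pointwise interval
gives a valid interval for $\tau_0(z)$. GMSL also assume rates for the
nuisance and optimization errors, a Gram-matrix condition, $\beta>1/2$,
and membership of $\x_*$ in a localization set. Once
Assumption~\ref{as:bias} is granted, none of these is needed.

For completeness we also reprove their joint oracle bound (their
Theorem~5.5), which needs the causal conditions.

\begin{assumption}[Identification and Nuisance Estimation]\label{as:causal}
We have $(T^0,T^1)\perp W\mid\mathbf X$ and
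$C\perp T^w\mid(\mathbf X,W=w)$. The functions $e^w$ and $G^w$ are bounded
away from zero on $\mathcal X$ and $\mathcal X\times\mathcal T$,
respectively, and
\[
\widehat{\mathcal E}_n=\sum_{w=0}^1\big(\|\widehat S^w-S^w\|_\infty
+\|\widehat G^w-G^w\|_\infty+\|\widehat e^w-e^w\|_\infty\big)
=o_{\mathbb P_{\mathrm{nuis}}}(1).
\]
\end{assumption}

\begin{theorem}[Oracle Bounds]\label{thm:oracle}
Suppose Assumption~\ref{as:net} holds at sample size $n$ and
Assumption~\ref{as:causal} holds. With
$\mathbf B=[B_{\ell,m}(t_j)]_{j,\ell}$, suppose that all eigenvalues of
$\mathbf B^\top\mathbf B$ are $\asymp J/m$. Put
$\mathcal R_n=\mathcal E_{\mathrm{opt}}+\varepsilon_n+\widehat{\mathcal E}_n^2
+\|\tau_\apx-\tau_0\|_\infty^2$. With
$\mathbb P_{\mathrm{nuis}}$-probability tending to one,
\[
\textnormal{(i)}\ \ R_J\lesssim\mathcal R_n,\qquad
\textnormal{(ii)}\ \ R_{\Delta,J}\lesssim m^2\mathcal R_n
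+\|\partial_t(\tau_\apx-\tau_0)\|_\infty^2 .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof shows why normality and variance consistency hold under the
same tuning. The nonlinear part of the ensemble, the Monte Carlo error,
and the curvature of the link each perturb the estimate and its standard
error by $\Op(r/n)$, or by $\Op(\lambda r/n)$ for a contrast. The upper
bound on $\alpha$ in \eqref{eq:tuning} makes the standard error larger
than this, and the lower bound makes it larger than the bias. Shrinking
intervals need no separate treatment, because the constants in
Proposition~\ref{prop:ens} are uniform in the gap.

As in GMSL, nondegeneracy and bias domination are hypotheses on the
training algorithm. We do not verify them for any particular optimizer.

\begin{thebibliography}{99}\small

\bibitem[Barron(1991)]{Barron1991}
Barron, A.~R. (1991). Complexity regularization with application to
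artificial neural networks. In \emph{Nonparametric Functional Estimation
and Related Topics}, 561--576. Kluwer.

\bibitem[Berk(1966)]{Berk1966}
Berk, R.~H. (1966). Limiting behavior of posterior distributions when the
model is incorrect. \emph{Ann. Math. Statist.} \textbf{37}, 51--58.

\bibitem[de~Boor(2001)]{deBoor2001}
de~Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed.
Springer.

\bibitem[Efron and Stein(1981)]{Efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} \textbf{9}, 586--596.

\bibitem[Ghosal et~al.(2026a)]{Ghosal2026}
Ghosal, S., Meng, X. and Li, Y. (2026a). Beyond consistency: Inference for
the relative risk functional in deep nonparametric Cox models.
arXiv:2603.23835.

\bibitem[Ghosal et~al.(2026b)]{GMSL}
Ghosal, S., Meng, X., Sun, Y. and Li, Y. (2026b). Inference for
heterogeneous treatment effects with deep survival learners.
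arXiv:2611.23090.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem[Juergens(2025)]{Juergens2025}
Juergens, J.~R. (2025). Jackknife variance estimation for H\'ajek-dominated
generalized U-statistics. arXiv:2509.12356.

\bibitem[Li(2026)]{Li2026}
Li, K. (2026). Generalized deep regression for repeated measurements.
arXiv:2609.25605.

\bibitem[Meng and Li(2025)]{Meng2025}
Meng, X. and Li, Y. (2025). Inference for deep neural network estimators in
generalized nonparametric models. arXiv:2504.09347.

\bibitem[Mentch and Hooker(2016)]{Mentch2016}
Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests
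via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.}
\textbf{17}(26), 1--41.

\bibitem[Peng et~al.(2021)]{Peng2021}
Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and
alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

\bibitem[Schmidt-Hieber(2020)]{SH2020}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural
networks with ReLU activation function. \emph{Ann. Statist.} \textbf{48},
1875--1897.

\bibitem[Sen(1977)]{Sen1977}
Sen, P.~K. (1977). Some invariance principles relating to jackknifing and
their role in sequential analysis. \emph{Ann. Statist.} \textbf{5},
316--329.

\bibitem[Soloff et~al.(2024)]{Soloff2024}
Soloff, J.~A., Barber, R.~F. and Willett, R. (2024). Bagging provides
assumption-free stability. \emph{J. Mach. Learn. Res.} \textbf{25}.
arXiv:2301.12600.

\bibitem[Sun et~al.(2026)]{Sun2026}
Sun, Y., Kang, J. and Li, Y. (2026). Estimating heterogeneous treatment
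effects with survival outcomes via a deep survival learner.
arXiv:2604.10398.

\bibitem[Wager and Athey(2018)]{Wager2018}
Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous
treatment effects using random forests. \emph{J. Amer. Statist. Assoc.}
\textbf{113}, 1228--1242.

\end{thebibliography}

\appendix
\section{Proofs of Main Results}

\noindent\textbf{Proof of Proposition~\ref{prop:bias}.}
By \eqref{eq:class}, the tangent line $P_t$ to $\psi_0(\x;\cdot)$ at $t$
satisfies
\begin{equation}\label{eq:tangent}
|\psi_0(\x;s)-P_t(s)|\le K_t|s-t|^{1+\beta}.
\end{equation}
Since $\delta>0$, the widths $\lfloor p_l/m\rfloor$ and sparsities
$s_\ell$ meet the requirements of (N1) at $N=r$ for large $r$. Hence each
$\psi_0(\cdot;t_\ell^*)$ is within $O(\phi_r^{1/2})$ of a scalar network
$f_\ell$ of this size. Placed side by side, these networks form a member
$\mathbf f$ of $\mathcal F$. By \eqref{eq:spline},
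$\sum_\ell P_t(t_\ell^*)B_{\ell,m}(t)=\psi_0(\x;t)$, so
\[
|(\psi_{\mathbf f}-\psi_0)(\x;t)|
\le\sum_\ell|f_\ell(\x)-P_t(t_\ell^*)|B_{\ell,m}(t)
\lesssim\phi_r^{1/2}+m^{-1-\beta}.
\]
The same bound holds for the minimizer $\psi_\apx$. Because
$r^{-\nu}\le\phi_r\lesssim m^{-2(1+\beta)}$, Assumption~\ref{as:bias}
gives the first claim.

Now let $t$ be interior to a knot interval, and take $\x=\x_*$. On that
interval, $\E\widehat\psi_r(\x_*;\cdot)-P_t$ is a polynomial of degree
less than $k_0$. It is $O(m^{-1-\beta})$ there, by the first claim and
\eqref{eq:tangent}. Markov's inequality for polynomials bounds its
derivative by $2k_0^2$ times its supremum divided by the length of the
interval, which is $O(m^{-\beta})$. Since
$P_t'=\partial_t\psi_0(\x_*;t)$, this is the second claim.\hfill$\square$

\medskip
The last argument also applies to $\psi_\apx$ and gives
$\|\partial_t\psi_\apx\|_\infty\le K_t+o(1)<F_\Delta$. It therefore makes
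no difference whether $\psi_\apx$ is defined with or without the slope
constraint.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:loo}.}
We use the following \emph{block bound}. Let $\mathbf Z(D_A)$ be a
centered symmetric function of a fixed number of records. Average it over
all subsets $A$ of that size in an index set large enough to hold $q$
disjoint ones. Then
\begin{equation}\label{eq:block}
\E\big|\ave_A\mathbf Z(D_A)\big|^2\le\E|\mathbf Z|^2/q .
\end{equation}
Indeed, the mean over $q$ disjoint subsets has second moment
$\E|\mathbf Z|^2/q$. Averaging this mean over all permutations of the
index set gives the full average, so Jensen's inequality applies.

Put $v_N=\E|\bR_{[N]}|^2$ and $d_N=\E|\bR_{[N]}-\bR_{[N-1]}|^2$. For $N>r$
we have $\bR_{[N]}=\ave_{i\le N}\bR_{[N]\setminus\{i\}}$. Exchangeability
gives $\E\langle\bR_{[N]},\bR_{[N-1]}\rangle=v_N$, and hence
$d_N=v_{N-1}-v_N$. Since $v_r=V$, some $k\in\{r+1,\ldots,2r\}$ has
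$d_k\le V/r$.

Fix $N\ge2r$. For $A\subseteq[N-1]$ with $|A|\ge r$, a fraction
$r/(|A|+1)$ of the $r$-subsets of $A\cup\{N\}$ contain $N$. Therefore
\[
\mathbf Z_A:=(|A|+1)(\bR_{A\cup\{N\}}-\bR_A)
=r\Big\{\ave_{\cI\subseteq A,\,|\cI|=r-1}\g(D_{\cI\cup\{N\}})-\bR_A\Big\}.
\]
The right side shows that $\E[\mathbf Z_A\mid D_N]=0$, and that
$\mathbf Z_{[N-1]}$ is the average of $\mathbf Z_A$ over the
$(k-1)$-subsets $A$ of $[N-1]$. There is room for
$q=\lfloor N/k\rfloor\ge N/(2k)$ disjoint such subsets. Applying
\eqref{eq:block} conditionally on $D_N$ gives
\[
N^2d_N=\E|\mathbf Z_{[N-1]}|^2\le\frac{k^2d_k}{q}
\le\frac{2k^3d_k}{N}\le\frac{16r^2V}{N}.
\]
Finally, \eqref{eq:block} applied to $\g$ shows that $v_N\to0$ as
$N\to\infty$. Thus $v_N=\sum_{M>N}d_M\le8r^2V/N^2$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ens}.}
Put $\pi=r/n$. Since $\sigma_\Phi=\pi\sqrt{n\zeta}$, we have
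$\pi=o(\sigma_\Phi)$. Define
\[
\g(D_\cI)=\E[\y(D_\cI,\xi_1)\mid D_\cI]-\bm\mu-\sum_{i\in\cI}\h(D_i).
\]
Then $\E[\g(D_\cI)\mid D_i]=0$, so Lemma~\ref{lem:loo} applies and $\g$ is
orthogonal to each $\h(D_i)$. It follows that
$\E|\g|^2+r\E|\h|^2\le\E|\Y_b-\bm\mu|^2\lesssim1$, and in particular
$\sigma_\Phi^2\lesssim\pi$. The complete ensemble on $A\subseteq[n]$ is
\begin{equation}\label{eq:U}
\bU_A:=\E_*[\Y_b\mid\cI^b\subseteq A]
=\bm\mu+\frac r{|A|}\sum_{i\in A}\h(D_i)+\bR_A .
\end{equation}

\smallskip
\noindent\emph{Asymptotic normality.}
Given the data, the $\Y_b$ are i.i.d.\ with mean $\bU_{[n]}$, so
$\E|\bar\Y-\bU_{[n]}|^2\lesssim1/n\le\pi^2$. The second bound in
Lemma~\ref{lem:loo} then gives
\[
\bar\Y-\y_0=\pi\sum_{i=1}^n\h(D_i)+o(\sigma_\Phi)+\Op(\pi)=\Op(\sqrt\pi),
\]
where the last step uses $\pi^2n\E|\h|^2\lesssim\pi$. By Taylor's theorem,
$|\widehat\w-\w|=\Op(\sqrt\pi)$ and
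\[
\Phi(\bar\Y)-\Phi(\y_0)=\pi\sum_{i=1}^n\w^\top\h(D_i)+o(\sigma_\Phi)+\Op(\pi).
\]
The variables $\w^\top\h(D_i)$ are i.i.d., centered, and uniformly bounded,
and their sum has variance $n\zeta\to\infty$. Lindeberg's theorem gives the
normal limit.

\smallskip
\noindent\emph{Variance consistency.}
Let $\mathbf H$ be the $n\times2$ matrix with rows $\h(D_i)$. Let
$\mathbf T$ be the $n\times2$ matrix of leave-one-out differences, whose
$i$th row is, by \eqref{eq:U},
\[
\bU_{[n]}-\bU_{[n]\setminus\{i\}}
=\frac r{n-1}\Big\{\h(D_i)-\ave_{j\le n}\h(D_j)\Big\}
+\bR_{[n]}-\bR_{[n]\setminus\{i\}} .
\]
We verify below that the IJ is close to the ordinary jackknife of the
complete ensemble:
\begin{equation}\label{eq:jack}
\widehat\sigma_\Phi^2=\frac{n-1}{n}|\mathbf T\widehat\w|^2+\Op(\pi/\sqrt n).
\end{equation}
The first bound in Lemma~\ref{lem:loo}, summed over the $n$ rows, gives
$\E|\mathbf T-r\mathbf H/(n-1)|^2\lesssim\pi^2$. Also
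$\E|\mathbf H|^2\lesssim1/\pi$ and $|\widehat\w-\w|=\Op(\sqrt\pi)$. Hence
\[
|\mathbf T\widehat\w|=\frac r{n-1}|\mathbf H\w|+\Op(\pi).
\]
By boundedness, $\E(\w^\top\h)^4\lesssim\zeta$. Thus
$|\mathbf H\w|^2/(n\zeta)$ has mean one and variance $O\{1/(n\zeta)\}$, and
$|\mathbf T\widehat\w|/\sigma_\Phi\to1$ in probability. Since
$\pi/\sqrt n\le\pi^2=o(\sigma_\Phi^2)$, consistency follows from
\eqref{eq:jack}.

\smallskip
\noindent\emph{Verification of \eqref{eq:jack}.}
The vectors $\ba_b=(\mathbf I_b-\pi\mathbf 1)/\sqrt\pi$ are centered and
satisfy
\begin{equation}\label{eq:a}
|\ba_b|^2=n-r,\qquad
\E_*\ba_b\ba_b^\top=\frac{n-r}{n-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}n\Big)
\preceq\mathrm{Id}.
\end{equation}
With $y_b=\widehat\w^\top(\Y_b-\bar\Y)$, formula \eqref{eq:ij} reads
\[
\widehat\sigma_\Phi^2=\frac{r(n-1)}{(n-r)^2}\ave_{b\ne b'}
\langle\ba_b-\bar\ba,\ba_{b'}-\bar\ba\rangle y_by_{b'} .
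\]
Because $\sum_by_b=0$, deleting $\bar\ba$ leaves the sum over \emph{all}
pairs $(b,b')$ unchanged. Each of the $B$ diagonal terms changes by
$O(\sqrt n\,|\bar\ba|)$, and $\E_*|\bar\ba|^2\le n/B\lesssim1$. So deleting
$\bar\ba$ changes the average over $b\ne b'$ by $\Op(n^{-1/2})$. The new
average is $\mathbf c^\top\mathbf Q\mathbf c$, where
\[
\mathbf c=(\widehat\w,-\widehat\w^\top\bar\Y),\qquad
\widetilde\Y_b=(\Y_b,1),\qquad
\mathbf Q=\ave_{b\ne b'}\langle\ba_b,\ba_{b'}\rangle
\widetilde\Y_b\widetilde\Y_{b'}^\top .
\]
Here $\mathbf c\in\mathbb R^3$ is bounded, so it suffices to approximate
the nine entries of $\mathbf Q$.

We have $\E_*\mathbf Q=\mathbf M^\top\mathbf M$ with
$\mathbf M=\E_*\ba_b\widetilde\Y_b^\top$. Pairing each column of
$\mathbf M$ with a unit vector and using \eqref{eq:a} shows that
$|\mathbf M|\lesssim1$. By \eqref{eq:a} again, each summand of $\mathbf Q$
has second moment $O(n)$. Its conditional mean given draw $b$ is
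$\widetilde\Y_b\ba_b^\top\mathbf M$, which has second moment $O(1)$, and
likewise for draw $b'$. Entrywise, two summands therefore have covariance
$0$, $O(1)$, or $O(n)$ according as they share zero, one, or two draws.
Hence
\[
\E_*|\mathbf Q-\mathbf M^\top\mathbf M|^2\lesssim\frac1B+\frac n{B^2}\lesssim\frac1n .
\]
Finally, the last column of $\mathbf M$ is zero. Writing
$I_{b,i}-\pi=(1-\pi)-\mathbb I(i\notin\cI^b)$ gives
\[
\E_*(I_{b,i}-\pi)\Y_b=(1-\pi)(\bU_{[n]}-\bU_{[n]\setminus\{i\}}).
\]
Thus $\mathbf c^\top\mathbf Q\mathbf c
=(1-\pi)^2\pi^{-1}|\mathbf T\widehat\w|^2+\Op(n^{-1/2})$. Multiplying by
$r(n-1)/(n-r)^2\asymp\pi$ proves \eqref{eq:jack}.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
It suffices to prove both limits conditionally along every sequence of
nuisance samples in the events of Assumptions~\ref{as:var}
and~\ref{as:bias}. The conditional probabilities then converge uniformly
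on these events, whose probability tends to one, and can be integrated.
We check the hypotheses of Proposition~\ref{prop:ens} along such a
sequence. Since $\kappa<1<\nu$, \eqref{eq:tuning} gives $1/2<\alpha<1$, so
$\sqrt n\le r=o(n)$ for large $n$.

\smallskip
\noindent\emph{Choice of coordinates.}
Take $\Y_b=\Lambda\widehat\psi^b$ and $\y_0=\Lambda\psi_0$ for the following
linear map $\Lambda$. For the pointwise target, $\Lambda\psi=(\psi(z),0)$,
$\Phi(u,v)=u$, and $\lambda=1$. For a contrast,
\[
\Lambda\psi=\Big(\psi(z),\frac{\psi(z')-\psi(z)}\lambda\Big),\qquad
\Phi(u,v)=\frac{\tanh(u+\lambda v)-\tanh u}\lambda .
\]
Both $\Y_b$ and $\y_0$ are bounded in terms of $F$, $K_t$, and, in the
temporal case, $F_\Delta$. The representation
$\Phi(u,v)=v\int_0^1\tanh'(u+s\lambda v)\,ds$ shows that the first two
derivatives of $\Phi$ are bounded on each ball, uniformly over bounded
$\lambda$. The chain rule gives
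\[
\w^\top\Y_b=\{\omega'\widehat\psi^b(z')-\omega\widehat\psi^b(z)\}/\lambda,
\]
and the same formula with estimated weights for $\widehat\w^\top\Y_b$. In
all three cases, therefore,
\[
\Phi(\bar\Y)-\Phi(\y_0)=(\widehat\theta-\theta)/\lambda,\qquad
\sigma_\Phi^2=\sigma^2/\lambda^2,\qquad
\widehat\sigma_\Phi^2=\widehat\sigma^2/\lambda^2 .
\]

\smallskip
\noindent\emph{Variance and bias.}
For a contrast, $\omega,\omega'\ge\tanh'(K_t)>0$. Applying
$2ab\le a^2+b^2$ to the cross term in \eqref{eq:contrast} gives
\[
\zeta\ge\lambda^{-2}\rho_r\{\omega^2\zeta_r(z,z)+\omega'^2\zeta_r(z',z')\}
\gtrsim r^{-\nu}.
\]
For the pointwise target this bound is assumed. Since $\alpha\nu<1$, we
obtain $n\zeta\to\infty$.

By Proposition~\ref{prop:bias},
$|\bm\mu-\y_0|^2=|\Lambda(\E\widehat\psi_r-\psi_0)|^2$ is $O(m^{-2\beta})$
for a temporal contrast and $O(m^{-2(1+\beta)})$ otherwise. In each case it
is $O(r^{-\kappa}L\log^2r)$, so
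\[
|\bm\mu-\y_0|^2/\sigma_\Phi^2\lesssim n\,r^{-(2-\nu+\kappa)}L\log^2r\longrightarrow0
\]
by \eqref{eq:tuning}. Proposition~\ref{prop:ens} now gives both
conclusions.\hfill$\square$

\section{Proof of the Oracle Bounds}

\noindent\textbf{Proof of Theorem~\ref{thm:oracle}.}
Work on the event that $\widehat{\mathcal E}_n$ is below a small constant.
There $\widehat e^w$ and $\widehat G^w$ are bounded away from zero, and the
pseudo-outcomes are bounded. Assumption~\ref{as:causal} gives
$\tau_0=S^1-S^0$ and
\[
\E[\widehat\varphi_i^w\mid\mathbf X_i]-S^w
=\Big(1-\frac{e^w}{\widehat e^w}\Big)(\widehat S^w-S^w)
+\frac{e^wS^w}{\widehat e^w}\Big(\frac{G^w}{\widehat G^w}-1\Big).
\]
Hence $\epsilon:=\|\E[\widehat\varphi_i\mid\mathbf X_i=\cdot\,]-\tau_0\|_\infty
\lesssim\widehat{\mathcal E}_n$.

\smallskip
\noindent\emph{Part (i).}
Fix $t_j$ and suppress it. For $u:\mathcal X\to[-1,1]$, put
\[
q(u)=\|u-\tau_0\|_{L_2(P_{\mathbf X})}^2,\qquad
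\ell_i(u)=\{\widehat\varphi_i-u(\mathbf X_i)\}^2-\{\widehat\varphi_i-\tau_0(\mathbf X_i)\}^2 .
\]
Then $|\ell_i(u)|\le K|(u-\tau_0)(\mathbf X_i)|$ for a constant $K\ge1$, and
\begin{equation}\label{eq:loss}
|\E\ell_i(u)-q(u)|\le2\epsilon\sqrt{q(u)}\le q(u)/2+2\epsilon^2 .
\end{equation}
Take $\eta=1/(4K^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\log\E e^{-\eta\ell_i(u)}\le-\eta\E\ell_i(u)+\eta^2K^2q(u)
\le-\eta\{q(u)/4-2\epsilon^2\}.
\]
Thus $Z(u)=q(u)/4-2\epsilon^2-\ave_i\ell_i(u)$ satisfies
$\E e^{n\eta Z(u)}\le1$. By Jensen's inequality, the maximum of $Z$ over
$\mathcal N$ fixed functions has expectation at most
$(\log\mathcal N)/(n\eta)$.

The slice $\tau_{\mathbf f}(\cdot;t_j)$ is a $1$-Lipschitz function of at
most $k_0$ network outputs. By (N2), these slices have an $n^{-1}$-net with
$\log\mathcal N\lesssim n\varepsilon_n$. As $Z$ is Lipschitz in the supremum
norm, $\E Z(\widehat\tau)\lesssim\varepsilon_n$, that is,
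\[
\E q(\widehat\tau)\le4\,\E\ave_i\ell_i(\widehat\tau)+8\epsilon^2+O(\varepsilon_n).
\]
Average over $j$. In the first term on the right, replacing $\widehat\tau$
by $\tau_\apx$ costs at most $4\mathcal E_{\mathrm{opt}}$. Applying
\eqref{eq:loss} to $\tau_\apx$ then proves (i).

\smallskip
\noindent\emph{Part (ii).}
This step follows GMSL. Fix $\x$, put
$u=(\widehat\tau-\tau_\apx)(\x;\cdot)$, and let $\mathbf v\in\mathbb R^m$ be
the difference of the two latent coefficient vectors. The lower eigenvalue
bound and $\tanh'\ge\tanh'(F)$ on $[-F,F]$ give
$|\mathbf v|^2\lesssim m\ave_ju(t_j)^2$. Markov's polynomial inequality
gives $|B_{\ell,m}'|\lesssim m$. By the chain rule,
$|u'|\lesssim m|\mathbf v_I|$ on a knot interval $I$, where $\mathbf v_I$
collects the $k_0$ active coefficients.

The squares of the active splines sum to at least $1/k_0$ on $I$, while each
column of $\mathbf B$ has squared norm $O(J/m)$. So $I$ contains $O(J/m)$
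grid points and, as $m\le J$, meets $O(J/m)$ grid intervals. Bounding each
$|\nabla_ju|$ by the supremum of $|u'|$ on $[t_j,t_{j+1}]$ yields
\[
\ave_{j<J}|\nabla_ju|^2\lesssim m\sum_I|\mathbf v_I|^2
\lesssim m|\mathbf v|^2\lesssim m^2\ave_{j\le J}u(t_j)^2 .
\]
After integrating over $\x$ and taking expectations, the right side is
$O(m^2\mathcal R_n)$ by (i). Together with
$|\nabla_j(\tau_\apx-\tau_0)|\le\|\partial_t(\tau_\apx-\tau_0)\|_\infty$,
this proves (ii).\hfill$\square$

\end{document}
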